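# The Limits of Estimating Proportional Marginal Effects Without a Unique Active Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Proportional marginal effects (PME) give no importance to an inactive input, however strongly it depends on the active ones. Cho and Joseph recently estimated them from noisy data, assuming that only one minimal set of inputs determines the regression mean. We find how far this assumption can be relaxed when the number of inputs is fixed and an estimator need only converge under each distribution. Without regularity conditions it cannot be relaxed: admitting one further collection of Sobol' indices leaves no consistent estimator, even for a suitable known, noiseless model. With continuous regression functions, a finite fourth moment, and continuous positive input densities on compact Lipschitz supports, a collection with several minimal sets can be admitted exactly when those sets have no common input. We also characterize all functions of the normalized Sobol' indices that can be estimated under a second moment alone. Finally, we show that no importance measure that sums to one and excludes inactive inputs can be estimated in that generality.

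## 1 Introduction

A population measure of variable importance is useful only if it can be learned from data. The least one can ask is that some estimator converge to it under every distribution of interest, however slowly. Which measures meet this requirement?

Shapley effects (Owen, 2014; Song et al., 2016) do. They are continuous functions of the variances explained by subsets of the inputs, and those variances can be estimated without smoothness assumptions (Devroye et al., 2003). Their weakness is that an inactive input receives credit through its dependence on active ones. Herin et al. (2024) introduced proportional marginal effects (PME) to remove this credit. Cho and Joseph (2026) developed an estimator of PME for noisy data, called PRIME. Their consistency theory assumes that the regression mean is determined by a unique minimal set of inputs.

To see the role of this assumption, let $Y=X_1$ be uniform and let $X_2=g(X_1)$. If $g$ is one-to-one, either input suffices and the PME is $(1/2,1/2)$. If $g$ folds one short interval onto itself, only $X_1$ suffices and the PME is $(1,0)$. Cho and Joseph point out that the allocation rule is discontinuous at such a point, so a plug-in estimator may fail there.

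A discontinuity does not by itself prevent estimation. Whether a mean is zero, for instance, can be decided consistently by a shrinking threshold, and much more is possible (Cover, 1973; Dembo and Peres, 1994). One might therefore expect a better estimator to make uniqueness unnecessary.

Our first contribution shows when it can and when it cannot. Take any estimator that is consistent under uniqueness, and any collection of Sobol' indices with several minimal sets. We construct a distribution with exactly these indices under which the estimator oscillates forever among the allocations of the different minimal sets. Under the design condition of Cho and Joseph and with continuous regression functions, this failure is unavoidable if and only if the minimal sets share an input. Table 1 summarizes the results.

**Table 1.** Consistent estimation of PME. A "No" means that no estimator covers the unique case together with even one collection of indices from that column.

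| Assumptions | Unique minimal set | Several, no common input | Several, a common input |
|---|---|---|---|
| Finite variance only | Yes | No | No |
| A suitable known smooth model, no noise, bounded density | Yes | No | No |
| Regular laws (Section 2.3) | Yes | Yes | No |
| Hölder regression functions, bounded inputs, fourth moment | Yes | Yes | Yes |
| Known input distribution | Yes | Yes | Yes |

Our second contribution identifies every function of the normalized Sobol' indices that can be estimated under a second moment alone. Such a function may jump when the set of vanishing *closed* indices changes, and nowhere else. Our third contribution concerns arbitrary importance measures that sum to one. If such a measure can be estimated in this generality, then in the worst case it gives the active inputs no more than an equal split would.

Several earlier results are close to ours. Wang and Wang (2020) show that some measures of causal influence cannot be extended continuously to distributions with several Markov boundaries. Their obstruction concerns the definition of a measure, whereas ours concerns its estimation. Shah and Peters (2020) rule out nontrivial tests of conditional independence with uniformly valid level. Boeken et al. (2026) rule out consistent tests of it under finite measurement precision. The impossibility results of Bilodeau et al. (2024) and Caraker et al. (2026) concern attributions of fitted models. Comminges and Dalalyan (2012) and Aronow and Lopatto (2026) give minimax results for selection and variance estimation over smoothness classes.

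Our proofs borrow three ideas. The diagonal argument comes from slow-convergence theorems (Devroye, 1982; Antos et al., 1999). Information is hidden at a fine scale of an input, as in Shah and Peters (2020). Prescribed indices are realized by secret sharing (Benaloh and Leichter, 1990), in the spirit of Cover and Van Campenhout (1977). The new step is to make a distribution with prescribed indices imitate a prescribed perturbation of them.

Section 2 sets up the problem, and Section 3 gives the characterization. Section 4 contains the lower bounds, and Section 5 gives an estimator that matches them. Section 6 concludes. The proofs are in the Supplementary Material.

## 2 From Sobol' Indices to Estimable Targets

### 2.1 Profiles and Minimal Sets

Fix $p\ge2$ and let $P=\{1,\dots,p\}$. A *law* is a distribution $F$ of $(X,Y)\in\mathbb R^p\times\mathbb R$ with $\mathbb EY^2<\infty$ and a nonconstant regression mean. Write
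$$m_S=\mathbb E(Y\mid X_S),\qquad m=m_P,\qquad V(S)=\operatorname{Var}(m_S),\qquad v_F(S)=V(S)/V(P).$$
The numbers $v_F(S)$ are the closed Sobol' indices, and we call $v_F$ the *profile* of $F$. It belongs to the set $\mathcal V$ of monotone set functions with $v(\varnothing)=0$ and $v(P)=1$. The total indices are $t_v(B)=1-v(P\setminus B)$. Put
$$\mathcal N(v)=\{S:v(S)>0\},\qquad \mathcal S(v)=\{S:v(S)=1\}.$$

A set belongs to $\mathcal S(v_F)$ exactly when it is mean-sufficient, that is, when $m_S=m$ almost surely. Let $\mathcal A(v)$ be the inclusion-minimal members of $\mathcal S(v)$, called the *minimal sets*. An input lies in all of them exactly when its total index is positive. Let $\mathcal V_1$ be the profiles with only one minimal set. The members of that set are the *active* inputs.

### 2.2 Proportional Marginal Effects

Let $t$ be a monotone function on the subsets of $D$, with $t(\varnothing)=0$ and all other values positive. Draw an ordering of $D$ with probability proportional to $\prod_B t(B)^{-1}$, where $B$ runs over its nonempty prefixes. The proportional value $\mathrm{PV}_j(D,t)$ is the expected increase in $t$ when $j$ is added.

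If $t$ vanishes on some nonempty sets, replace those zeros by $\epsilon$ and let $\epsilon\downarrow0$. This defines $\mathrm{PV}^0(D,t)$ (Herin et al., 2024). Only the orderings with the largest number of zero prefixes survive in the limit, and their weights are proportional to the product of $t(B)^{-1}$ over the other prefixes. Hence
$$\mathrm{PV}^0\text{ is continuous on any family of set functions with the same zeros.}\tag{1}$$

The PME is $\psi(v)=\mathrm{PV}^0(P,t_v)$. For $C\in\mathcal A(v)$, let $\psi^C(v)$ be the proportional value of $B\mapsto1-v(C\setminus B)$ on $C$, padded with zeros. This is the population allocation of PRIME when it selects $C$. Its support is exactly $C$, so different minimal sets give different vectors.

The following result extends the continuity lemma of Cho and Joseph to every profile.

**Proposition 1.** *For every $v\in\mathcal V$ there is a constant $K_v$ such that, for all $v'\in\mathcal V$,*
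$$\operatorname{dist}\big(\psi(v'),\operatorname{conv}\{\psi^C(v):C\in\mathcal A(v)\}\big)\le K_v\|v'-v\|_\infty .$$

In particular, if $\mathcal A(v)=\{A\}$, then $\psi(v)=\psi^A(v)$ and $\psi$ is continuous at $v$.

### 2.3 Classes of Laws

An estimator is a sequence of measurable, possibly randomized, functions of $n$ independent copies of $(X,Y)$. It is *consistent* at $F$ if it converges in probability to its target. A target is *estimable* on a class of laws if one estimator is consistent at every member. No rate or uniformity is required.

We use two conditions of Cho and Joseph on a nonempty subset $S$.

- **(L1)** The support of $X_S$ is compact with Lipschitz boundary. On it, $X_S$ has a density between two positive constants.
- **(L2)** The function $m_S$ has three bounded continuous derivatives. The conditional variance of $Y$ given $X_S$ is Lipschitz and lies between two positive constants, and the conditional fourth central moment is bounded.

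In (L1), the support is understood to be a finite disjoint union of closures of bounded connected Lipschitz domains.

A law is *regular* if $\mathbb EY^4<\infty$ and, for every nonempty $S$, (L1) holds with the density and $m_S$ continuous on the support. It is *smooth* if (L2) also holds for every nonempty $S$. For a function $m^\circ$ on $\mathbb R^p$, let $\mathcal F(m^\circ)$ be the laws under which $Y=m^\circ(X)$ and $X$ has a bounded, compactly supported density.

## 3 Estimable Functions of the Sobol' Indices

The first theorem applies to any set of profiles and any function on it.

**Theorem 1.** *Let $\mathcal W\subseteq\mathcal V$ and $\phi:\mathcal W\to\mathbb R^d$. The target $\phi(v_F)$ is estimable on $\{F:v_F\in\mathcal W\}$ if and only if*
$$\phi(v_l)\to\phi(v)\quad\text{whenever } v_l\to v\text{ in }\mathcal W\text{ and }\mathcal N(v_l)=\mathcal N(v)\text{ for all }l.\tag{2}$$

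Thus data can reveal which closed indices vanish, but in general not which total indices vanish. By (1), the proportional value of the closed indices, $\mathrm{PV}^0(P,v)$, is estimable on all laws despite its discontinuities. The same rule applied to the total indices is PME, which is not.

The theorem also supports the choice of PME as the rule to apply after screening. PME is estimable on all laws with a unique minimal set. The target of FIRST-SHAP (Huang and Joseph, 2025), the Shapley effects of the active inputs alone, is not. To see this, take $p=2$, $v_l(\{1\})=1-1/l$ and $v_l(\{2\})=1/2$ for $l\ge2$. The share of the second input tends to $1/4$, but it is zero at the limiting profile.

## 4 Lower Bounds

### 4.1 Oscillation Among Minimal Sets

The counterexamples behind Theorem 1 have noisy responses and singular input distributions. For PME, neither feature is needed. Say that an estimator *oscillates* under $F$ if, for every $C\in\mathcal A(v_F)$, it converges in probability to $\psi^C(v_F)$ along some sequence of sample sizes.

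**Theorem 2.** *Let $v\in\mathcal V\setminus\mathcal V_1$.*

*(a) There is a $C^\infty$ function $m^\circ$, depending only on $v$, with the following property. Every estimator that is consistent for PME at all laws in $\mathcal F(m^\circ)$ with a unique minimal set oscillates under some law in $\mathcal F(m^\circ)$ with profile $v$.*

*(b) Suppose that the minimal sets of $v$ have a common input. Every estimator that is consistent for PME at all smooth laws with a unique minimal set oscillates under some regular law with profile $v$.*

An oscillating estimator has no limit, so redefining PME outside $\mathcal V_1$ would not help. The proof also shows that the estimator stays near each $\psi^C(v)$ throughout long ranges $n_k\le n\le2^{n_k}$.

A simple calculation explains part (b). Let $U$ be a continuous input, let $R$ be a sign carried by other inputs, and let $\xi$ be a rapidly varying function with values $\pm1$. Give a response in $\{-1,1\}$ the mean $\delta\xi(U)$, and tilt the input distribution by the factor $1+\delta\xi(U)R$. Until the sample is large enough to resolve $\xi$, the data look like a sample with no tilt and with regression mean $\delta^2R$. The inputs that carry $R$ then appear active. We repeat this at infinitely many scales, favoring the minimal sets in turn while keeping the true profile fixed.

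### 4.2 Arbitrary Importance Measures

The next result allows the measure to depend on the entire law.

**Theorem 3.** *Let $1\le q<p$. There is a $C^\infty$ function $m^\circ$ such that every estimable $\Phi:\mathcal F(m^\circ)\to\mathbb R^p$ with $\sum_j\Phi_j=1$ satisfies*
$$\inf\Big\{\sum_{j\in A}\Phi_j(F):F\in\mathcal F(m^\circ),\ \mathcal A(v_F)=\{A\},\ |A|=q\Big\}\le\frac qp .$$

Consequently, no measure can sum to one, vanish on inactive inputs, and be estimable on all laws. The equal split attains the bound. For $q=1$ so do Shapley effects, since the active input comes first in a fraction $1/p$ of the orderings. With one active input, their worst-case allocation to inactive inputs is therefore the smallest possible among normalized measures estimable on all laws.

### 4.3 Screening

PRIME saves computation by evaluating $2^{|\widehat A|}$ subsets of a selected set $\widehat A$ in place of $2^p$. On regular laws, no reliable selector can guarantee a saving.

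**Proposition 2.** *Suppose that $\Pr(\widehat A=P)\to1$ at every smooth law for which each proper subset $S$ has $V(S\cup\{j\})>V(S)$ for some $j$. Then there is a regular law whose only minimal set is $\{1\}$ and under which $\limsup_n\Pr(\widehat A=P)=1$.*

All inputs are active under the laws in the hypothesis. It therefore asks only that the selector retain the active inputs when a forward search can always make progress.

## 5 A Matching Estimator

Let $h_n=n^{-1/(2p)}$. Cut the real line at the multiples of $h_n$ in $[-\log n,\log n]$, and call a product of the resulting intervals over $j\in S$ an *$S$-cell*. Let $\Pi_S$ replace each entry of a vector in $\mathbb R^n$ by its average over the observations in the same $S$-cell. With $\|\mathbf y\|_n^2=n^{-1}\sum_iY_i^2$, set
$$\widehat V(S)=\|\Pi_S\mathbf y\|_n^2-\bar Y^2,\qquad \widehat v(S)=\widehat V(S)/\widehat V(P).$$
The projections are nested, so $\widehat v\in\mathcal V$. If $\widehat V(P)=0$, use any fixed profile. For $n\ge3$, obtain $\widetilde v$ from $\widehat v$ by raising to one every value that is at least $1-1/\log n$. Define
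$$\widehat\psi_n=\psi(\widetilde v).\tag{3}$$

The next theorem gives the positive entries of Table 1.

**Theorem 4.** *(a) Under every law, the distance from $\widehat\psi_n$ to $\operatorname{conv}\{\psi^C(v_F):C\in\mathcal A(v_F)\}$ tends to zero in probability. In particular, $\widehat\psi_n$ is consistent whenever the minimal set is unique.*

*(b) If $\mathbb EY^4<\infty$, then $\widehat\psi_n$ is also consistent in each of these cases:*

- *(i) $X$ is bounded and, for each minimal set $C$, the function $m_C$ is Hölder continuous on the support of $X_C$, with any exponent;*
- *(ii) Condition (L1) holds for $S=P$, and the minimal sets have no common input.*

*(c) PME is estimable on the class of all laws with a given input distribution.*

Combining Theorems 2 and 4 gives the exact boundaries and the exact size of the failure.

**Corollary 1.** *Let $\mathcal V_1\subseteq\mathcal W\subseteq\mathcal V$.*

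*(a) PME is estimable on all laws with profile in $\mathcal W$ if and only if $\mathcal W=\mathcal V_1$.*

*(b) PME is estimable on all regular laws with profile in $\mathcal W$ if and only if $\bigcap_{C\in\mathcal A(v)}C=\varnothing$ for every $v\in\mathcal W\setminus\mathcal V_1$.*

*(c) For every $v\in\mathcal V$,*
$$\inf_{\widehat\theta}\ \sup_{F:\,v_F=v}\ \limsup_{n\to\infty}\ \mathbb E_F\|\widehat\theta_n-\psi(v)\|_1=\max_{C\in\mathcal A(v)}\|\psi^C(v)-\psi(v)\|_1,$$
*where the infimum is over estimators consistent for PME at every law with a unique minimal set. The estimator (3) attains it.*

By (b), PME is estimable on all regular laws when $p=2$, but not when $p\ge3$. For an example with $p=3$, let $v$ equal one on $\{1,2\}$, $\{1,3\}$ and $P$, and zero elsewhere. Its PME is $(1/2,1/4,1/4)$, and the oscillation is between $(1/2,1/2,0)$ and $(1/2,0,1/2)$. If instead each of $p$ inputs suffices by itself, the half-$L_1$ error in (c) is $1-1/p$.

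## 6 Conclusion

With a fixed number of inputs, uniqueness of the minimal mean-sufficient set is enough to estimate PME, and no weaker condition on the Sobol' indices alone is enough. The difficulty comes from the unknown input distribution. Knowing that distribution removes it, whereas knowing the model need not. Under (L1), redundancy that affects every input is harmless, but redundancy in the presence of an indispensable input is not.

Our counterexamples are asymptotic and depend on the estimator. They do not conflict with the consistency theorem for PRIME, and Theorem 4 shows that a threshold handles redundancy when the regression functions are Hölder continuous. Extending Theorem 1 to all estimable functions on regular laws remains open.

# Supplementary Material

## S1 Proofs

### S1.1 Proof of Proposition 1

Let $t=t_v$, and let $c$ be its smallest positive value. Let $s=t_{v'}$ and $\rho=\|s-t\|_\infty$. All allocations lie in the simplex, so we may assume $\rho\le c/2$. By the limit defining $\mathrm{PV}^0$, we may also assume that $s$ is positive on nonempty sets.

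Call $E$ null if $t(E)=0$. For an ordering $\pi$, let $E(\pi)$ be its longest null prefix. Let $Z(E)$ be the sum, over orderings of $E$, of the products of $s^{-1}$ over nonempty prefixes, with $Z(\varnothing)=1$.

The orderings with $E(\pi)=E$ have total weight at most $p!(2/c)^pZ(E)$. If $E$ is a maximal null set, their weight is at least $Z(E)$. If $E$ is strictly contained in a maximal null set $E'$, then $Z(E')\ge Z(E)/\rho$, because $s\le\rho\le1$ on null sets. Hence $E(\pi)$ fails to be maximal with probability at most $2^pp!(2/c)^p\rho$.

The maximal null sets are the sets $E=P\setminus C$ with $C\in\mathcal A(v)$. Given $E(\pi)=E$, an ordering of $C$ has probability proportional to $\prod_Bs(E\cup B)^{-1}$, taken over its nonempty prefixes. For these prefixes, $t(E\cup B)=1-v(C\setminus B)\ge c$. Replacing $s$ by $t$ thus changes the conditional probabilities by $O(\rho)$ and each increment by at most $2\rho$. The conditional expected allocation is therefore $\psi^C(v)+O(\rho)$. Averaging over $E(\pi)$ completes the proof. ∎

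### S1.2 Estimating the Profile

The consistency statement in the next lemma is classical. We include the argument because we also need the rate.

**Lemma S1.** *Under every law, $\widehat v\to v_F$ in probability. Suppose also that $\mathbb EY^4<\infty$ and that, for each minimal set $C$, some function constant on $C$-cells is within $O(h_n^\alpha)$ of $m$ in $L^2(F)$, where $\alpha>0$. Then there is $\gamma>0$ such that $1-\widehat v(S)=O_p(n^{-\gamma})$ for every $S\in\mathcal S(v_F)$.*

*Proof.* Write $\mathbf y=\mathbf m_S+\mathbf e$, where $e=Y-m_S$. Then
$$\|\Pi_S\mathbf y-\mathbf m_S\|_n\le\|\Pi_S\mathbf e\|_n+\|(I-\Pi_S)\mathbf m_S\|_n .$$
The projection $\Pi_S$ has rank at most $N_n=O(n^{1/2}\log^pn)$. Given the observed $X_S$, the errors are independent and centered. For every $T>0$, therefore,
$$\mathbb E\|\Pi_S\mathbf e\|_n^2=\frac1n\mathbb E\sum_i(\Pi_S)_{ii}e_i^2\le\frac{TN_n}{n}+\mathbb E\big(e^2\mathbf 1\{e^2>T\}\big).$$
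With $T=(n/N_n)^{1/2}$ this tends to zero, and under a fourth moment it is $O(1/T)$.

Next, $\mathbb E\|(I-\Pi_S)\mathbf m_S\|_n^2\le\mathbb E\{m_S-g(X_S)\}^2$ for every $g$ constant on $S$-cells. The infimum over $g$ tends to zero, since compactly supported continuous functions are dense in $L^2$. The law of large numbers now gives $\widehat V(S)\to V(S)$ in probability.

If $S$ is mean-sufficient, it contains a minimal set and $\mathbf m_S=\mathbf m$. Under the additional assumptions, the bounds above make $\|\Pi_S\mathbf y-\mathbf m\|_n$ and $\|\Pi_P\mathbf y-\mathbf m\|_n$ polynomially small. The rate follows from $\widehat V(P)-\widehat V(S)=\|\Pi_P\mathbf y-\Pi_S\mathbf y\|_n^2$. ∎

### S1.3 A Diagonal Argument

A *staged family* is a collection of laws $F$, each specified by a sequence of stages. Stage $k\ge1$ consists of an amplitude $\delta_k\in[0,2^{-kp}]$, a direction and a mask. The last two are defined separately in each construction. Setting $\delta_j=0$ for all $j>k$ gives a law $F_k$ that depends only on the first $k$ stages. We require two properties.

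- **(F1)** For a constant $K\ge1$, the total variation distance satisfies $\operatorname{TV}(F,F_k)\le K\sum_{j>k}\delta_j$.
- **(F2)** Fix the earlier stages, and the amplitude and direction of stage $k$. There are a law $G_k$, called the *decoy*, and a sequence of finitely valued random masks for stage $k$, along which $\mathbb E(F_k^{\otimes n})\to G_k^{\otimes n}$ in total variation for every $n$.

**Lemma S2.** *Fix a staged family and an estimator $\widehat\theta$. Suppose a rule chooses the direction of stage $k$ from the earlier stages and any $\delta_k>0$, in such a way that $\widehat\theta_n$ converges in probability under $G_k$ to a constant $z_k$. Then positive amplitudes, masks and integers $n_k\uparrow\infty$ can be chosen so that*
$$\Pr\nolimits_F\big(\|\widehat\theta_n-z_k\|>1/k\big)\le3/k\qquad\text{for all }k\text{ and }n_k\le n\le2^{n_k}.$$

*Proof.* Put $n_0=0$. At stage $k$, take $\delta_k=2^{-kp-n_{k-1}}/K$ and choose the direction by the rule. Let $a_n$ and $b_n$ be the probabilities of $\{\|\widehat\theta_n-z_k\|>1/k\}$ under $G_k$ and $F_k$, respectively. Choose $n_k>n_{k-1}$ such that $a_n\le1/k$ for all $n\ge n_k$.

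The number $b_n$ depends on the mask. Applying (F2) to one sample of size $n$, and then to two independent samples with the same mask, gives $\mathbb Eb_n\to a_n$ and $\mathbb Eb_n^2\to a_n^2$. Thus $b_n\to a_n$ in probability along the random masks. We can therefore fix a mask with $b_n\le2/k$ for each of the finitely many $n\in[n_k,2^{n_k}]$.

Once all stages are chosen, (F1) gives, for these $n$,
$$\operatorname{TV}(F^{\otimes n},F_k^{\otimes n})\le2^{n_k}K\sum_{j>k}\delta_j\le2^{-k}\le1/k.\qquad∎$$

### S1.4 Realizing a Profile

Let $\mathcal U$ range over the nonempty families of nonempty subsets of $P$ that are closed under taking supersets. Independently for each $\mathcal U$, draw a uniform sign $B_{\mathcal U}$. Given this sign, and independently for each minimal member $C$ of $\mathcal U$, draw signs $(B_{\mathcal U,C,j})_{j\in C}$ uniformly subject to having product $B_{\mathcal U}$. Let $W_j$ collect all signs with last index $j$, and let $W=(W_j)_{j\in P}$.

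If $S\in\mathcal U$, then $W_S$ determines $B_{\mathcal U}$. Otherwise $S$ misses a member of every $C$, and $W_S$ is independent of $B_{\mathcal U}$.

For $v\in\mathcal V$, let $\lambda_{\mathcal U}(v)$ be the length of the set of $\tau\in(0,1]$ for which $\{S:v(S)\ge\tau\}=\mathcal U$. Then $v=\sum_{\mathcal U}\lambda_{\mathcal U}(v)\mathbf 1_{\mathcal U}$. The weights sum to one, at most $2^p$ of them are nonzero, and those of $\mathcal N(v)$ and $\mathcal S(v)$ are positive. Define
$$M_v(W)=\sum_{\mathcal U}\lambda_{\mathcal U}(v)^{1/2}B_{\mathcal U}.$$
Conditioning on $W_S$ keeps exactly the terms with $S\in\mathcal U$. Consequently,
$$\mathbb E\{\mathbb E(M_v\mid W_S)^2\}=v(S),\qquad \sum_{\mathcal U}\lambda_{\mathcal U}(v)^{1/2}\le2^{p/2}.\tag{S1}$$
Below, $\operatorname{code}(\cdot)$ denotes a fixed injection of a finite set into the integers.

### S1.5 A Staged Family With Noise

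Fix $v\in\mathcal V$. The construction has two cases.

- **Case I.** The profile is arbitrary. Put $\mathcal U=\mathcal N(v)$ and $H=P$.
- **Case II.** Some input, say the first, lies in every minimal set. Put $\mathcal U=\mathcal S(v)$ and $H=\{1\}$.

In both cases every member of $\mathcal U$ meets $H$. Write $B=B_{\mathcal U}$, $\beta=\lambda_{\mathcal U}(v)^{1/2}>0$ and $M=M_v(W)-\beta B$.

Let $W'$ be a copy of $W$, and let $U,U_1,\dots,U_p$ be uniform on $[0,1]$, with all these variables and $W$ independent. Let $\mu$ be the distribution of the vector with coordinates
$$X_j=2\operatorname{code}(W_j,W'_j)+\begin{cases}U,&j\in H,\\U_j,&j\notin H.\end{cases}$$

Choose a $C^\infty$ function $\chi$ supported in $(1/2,1)$, with $0\le\chi\le2$ and $\int\chi^2=1$. For $k\ge0$, the function $\chi_k(u)=2^{k/2}\chi(2^ku)$ is supported in $I_k=(2^{-k-1},2^{-k})$ and has $\int\chi_k^2=1$.

A *direction* is a profile $r_k$ that vanishes outside $\mathcal U$. We write $R_k=M_{r_k}(W')$. A *mask* is a pair of $C^\infty$ functions $\xi_k,\tilde\xi_k:[0,1]\to[-1,1]$. Put
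$$g=a\chi_0+\sum_{k\ge1}\delta_k\chi_k\xi_k,$$
where $a\in[1/2,1]$ is chosen so that $\int g^2=1$. In Case I, define $\tilde g$ in the same way from the $\tilde\xi_k$. In Case II, let $\tilde g\equiv1$. With $\eta=2^{-p/2}/4$, set
$$f=1+\eta B\sum_{k\ge1}\delta_k\chi_k(U)\xi_k(U)R_k,\qquad m=\eta\{\tilde g(U)M+\beta g(U)B\}.$$
Since $|g|,|\tilde g|\le2$, (S1) gives $|f-1|\le1/2$ and $|m|\le1/2$. Also $\mathbb E_\mu(f\mid U,W)=1$. Under $F$, let $X$ have density $f$ with respect to $\mu$, and let $Y\in\{-1,1\}$ have conditional mean $m$.

**Lemma S3.** *These laws form a staged family, and each has profile $v$. The decoy $G_k$ has explained variances*
$$V_{G_k}=\eta^2\{v-\delta_k^2w+c_k\delta_k^4r_k\},\qquad c_k=\eta^2\beta^2\!\int\chi_k^4\in(0,2^k],\tag{S2}$$
*where $w=v$ in Case I and $w=\beta^2\mathbf 1_{\mathcal U}$ in Case II. In Case II, every $F$ is regular and every decoy is smooth.*

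*Proof.* **The profile.** If $S\in\mathcal U$, then $X_S$ determines $U$ and $B$. Given $X_S$, the function $f$ depends only on $W'$ and $m$ only on $W$, so they are conditionally independent under $\mu$. If $S\notin\mathcal U$, then $\mathbb E(R_k\mid W'_S)=0$ by (S1), and so $\mathbb E_\mu(f\mid X_S,U,W)=1$. In either case,
$$m_S=\frac{\mathbb E_\mu(fm\mid X_S)}{\mathbb E_\mu(f\mid X_S)}=\mathbb E_\mu(m\mid X_S)=\eta\big\{\tilde g(U)\mathbb E(M\mid W_S)+\beta g(U)B\,\mathbf 1_{\mathcal U}(S)\big\}.\tag{S3}$$
The pair $(U,W)$ has the same distribution under $F$ as under $\mu$. Hence $\mathbb EY=0$ and $V(S)=\eta^2v(S)$.

**Property (F1).** Switching off the stages after $k$ changes $a$, and its analogue for $\tilde g$, by at most $\sum_{j>k}\delta_j^2$. Since $\int\chi_j\le1$, it changes $f$ and $m$ by $O(\sum_{j>k}\delta_j)$ in $L^1(\mu)$. The same holds for $f(1+ym)$, which is the density of $F$ with respect to the product of $\mu$ and a uniform sign.

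**Property (F2).** Let $G_k$ be the average of the four laws $F_k$ with constant masks $\xi_k\equiv\pm1$ and $\tilde\xi_k\equiv\pm1$. For $N\ge3$, take a $C^\infty$ function $0\le\omega_N\le1$, supported in $(0,1)$ and equal to one on $[1/N,1-1/N]$. Let $\xi_k$ and $\tilde\xi_k$ be independent copies of
$$u\mapsto\sum_{l=0}^{N-1}\sigma_l\,\omega_N(Nu-l),$$
where the $\sigma_l$ are independent uniform signs. The normalizing constants in $g$ and $\tilde g$ do not depend on the signs. As $N\to\infty$, they converge to their values for constant masks.

Fix $n$. Outside a set of $\mu^{\otimes n}$-measure $O(n^2/N)$, the $n$ values of $U$ lie in the plateaus of distinct subintervals. The mask values at these points are then independent uniform signs. The expected product density therefore converges in measure to the density of $G_k^{\otimes n}$. Both densities are at most $(9/4)^n$, so the convergence holds in $L^1$.

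**The decoy.** Suppose $S\notin\mathcal U$. The four laws have the same distribution of $X_S$. They also have the same $m_S$ by (S3), because $\mathbb E(M\mid W_S)=0$ in Case I and $\tilde g\equiv1$ in Case II. Since $w(S)=r_k(S)=0$, (S2) holds at $S$.

Suppose $S\in\mathcal U$, so that $X_S$ determines $U$. The four laws agree on $\{U\notin I_k\}$. On $\{U\in I_k\}$, averaging over the two signs shows that $G_k$ has input density one with respect to $\mu$. Its regression mean there is
$$\eta\iota M+\eta^2\beta\delta_k^2\chi_k(U)^2R_k,$$
where $\iota=0$ in Case I and $\iota=1$ in Case II. The two terms remain orthogonal after conditioning on $X_S$. The second contributes $\eta^2c_k\delta_k^4r_k(S)$ to $\mathbb Em_S^2$. The first contributes $\eta^2\delta_k^2w(S)$ less than (S3) does on the same event under a constant mask. This proves (S2).

**Regularity in Case II.** Under $\mu$, each $X_S$ has a positive piecewise constant density on finitely many separated unit cubes. Under $F$ this density is multiplied by $\mathbb E_\mu(f\mid X_S)\in[1/2,3/2]$. The functions $\delta_k\chi_k\xi_k$ have disjoint supports and tend to zero uniformly, and the $R_k$ are uniformly bounded. Hence the density and $m_S$ are continuous on each cube.

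A decoy involves only finitely many stages, so its densities and regression functions are $C^\infty$ on each closed cube. Its response is bounded, and its conditional variances equal $1-m_S^2\in[3/4,1]$. Thus it is smooth. ∎

The binary response is only a convenience. Adding independent standard normal noise to $Y$ preserves every assertion of the lemma.

### S1.6 A Staged Family Without Noise

**Lemma S4.** *Fix $v\in\mathcal V$ and a sequence $C_0,C_1,\ldots$ in $\mathcal A(v)$. There are a $C^\infty$ function $m^\circ$ and a staged family whose laws all have profile $v$. These laws and their decoys lie in $\mathcal F(m^\circ)$. If $\delta_k>0$, then $C_k$ is the only minimal set of $G_k$, and $\|v_{G_k}-v\|_\infty\le\delta_k$.*

*Proof.* Put $\mathcal U=\mathcal S(v)$, and write $M_v(W)=M+\beta B$ as before. The direction of stage $k$ is the given set $C_k$. Its mask is a collection of measurable functions $\xi_{k,C,j}:I_k\to\{-1,1\}$, indexed by $C\in\mathcal A(v)\setminus\{C_k\}$ and $j\in C$.

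Independently of $W$, let $J$ equal $k\ge1$ with probability $\delta_k$, and zero otherwise. Given $J$ and $W$, let $U_1,\dots,U_p$ be independent and uniform on $I_J$. The label $L_j$ consists of $C_J$ and $W_j$, with one modification: when $J=k\ge1$, each sign $B_{\mathcal U,C,j}$ with $C\ne C_k$ is multiplied by $\xi_{k,C,j}(U_j)$. Set
$$X_j=2\operatorname{code}(L_j)+U_j,\qquad Y=M_v(W)=M+\beta\prod_{j\in C_J}B_{\mathcal U,C_J,j}.$$

The last expression uses only unmodified signs, so $Y$ is a fixed function of the labels. The label vectors correspond to finitely many separated unit cubes. Hence $Y=m^\circ(X)$ for a fixed $C^\infty$ function $m^\circ$. The density of $X$ is at most $2^p$, because $\delta_k\le2^{-kp}$.

For nonempty $S$, the vector $X_S$ generates the same $\sigma$-field as $(J,U_S,W_S)$. The profile is therefore $v$, by (S1). Property (F1) holds with $K=1$.

Define $G_k$ like $F_k$, but on $\{J=k\}$ replace the mask values by fresh independent uniform signs. This law also lies in $\mathcal F(m^\circ)$. For (F2), divide $I_k$ into $N$ equal parts, and give each mask function an independent uniform sign on each part. A sample from the resulting mixture can be coupled to agree with a sample from $G_k$, unless two observations have the same coordinate $U_j$ in the same part. That event has probability at most $pn^2/N$.

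Under $G_k$ and given $J=k$, the sign $B$ is determined by $X_S$ if $S\supseteq C_k$, and is independent of $X_S$ otherwise. Thus
$$v_{G_k}(S)=v(S)-\delta_k\beta^2\big(\mathbf 1_{\mathcal U}(S)-\mathbf 1\{S\supseteq C_k\}\big).$$
For $\delta_k>0$, this equals one exactly when $S\supseteq C_k$. ∎

### S1.7 Proof of Theorem 1

*Sufficiency.* For nonempty $S$, enumerate the boxes in $\mathbb R^S$ with rational corners as $Q_1,Q_2,\ldots$, and put
$$D(S)=\sum_l2^{-l}\big|\operatorname{Cov}(Y,\mathbf 1\{X_S\in Q_l\})\big|.$$
Then $D(S)=0$ exactly when $V(S)=0$. Each sample covariance has $L^1$ error $O(n^{-1/2})$, uniformly in $l$. The sample version therefore satisfies $\widehat D(S)=D(S)+O_p(n^{-1/2})$. Hence $\widehat{\mathcal N}=\{S\neq\varnothing:\widehat D(S)>n^{-1/4}\}$ equals $\mathcal N(v_F)$ with probability tending to one.

For each family $\mathcal N$, fix a dense sequence in $\{v\in\mathcal W:\mathcal N(v)=\mathcal N\}$. Let $\check v$ be the first term of the sequence for $\widehat{\mathcal N}$ whose distance from $\widehat v$ is within $1/n$ of the infimum. If that set of profiles is empty, use any fixed member of $\mathcal W$. By Lemma S1, $\check v\to v_F$ in probability. Also $\mathcal N(\check v)=\mathcal N(v_F)$ with probability tending to one. Condition (2) makes $\phi(\check v)$ consistent. It is measurable because $\check v$ takes countably many values.

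*Necessity.* Suppose that a consistent estimator exists and that (2) fails. There are then $\gamma>0$ and $v_l\to v$ in $\mathcal W$, with $\mathcal N(v_l)=\mathcal N(v)$ and $\|\phi(v_l)-\phi(v)\|\ge\gamma$. Use Case I of Lemma S3. Given $\delta_k>0$, put
$$\epsilon=\frac{c_k\delta_k^4}{1-\delta_k^2+c_k\delta_k^4},\qquad r_k=v+\frac{v_l-v}{\epsilon}.$$

We claim that $r_k$ is a direction when $l$ is large. It equals one at $P$ and vanishes outside $\mathcal N(v)$. For monotonicity, let $S\subset S'$. If $v(S)=v(S')$, then $r_k(S')-r_k(S)\ge0$ because $v_l$ is monotone. Otherwise this difference is positive for all large $l$. This proves the claim.

Choose the first such $l$. By (S2), the decoy has profile $(1-\epsilon)v+\epsilon r_k=v_l\in\mathcal W$. Lemma S2 therefore applies, with $\|z_k-\phi(v)\|\ge\gamma$ for all $k$. It gives a law with profile $v$ at which the estimator is inconsistent, a contradiction. ∎

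### S1.8 Proof of Theorem 2

Fix a sequence $(C_k)$ that contains every minimal set of $v$ infinitely often.

For (a), use Lemma S4. For (b), use Case II of Lemma S3 with $r_k(S)=\mathbf 1\{S\supseteq C_k\}$. In (S2), the function $v-\delta_k^2\beta^2\mathbf 1_{\mathcal U}$ is monotone and takes its maximum on all of $\mathcal S(v)$. Adding $c_k\delta_k^4r_k$ leaves $C_k$ as the only minimal set.

In both parts, then, $G_k$ belongs to the class on which the estimator is assumed consistent. Moreover $v_{G_k}\to v$. Lemma S2 applies with
$$z_k=\psi(v_{G_k})=\psi^{C_k}(v_{G_k}).$$
Along the indices with $C_k=C$, we have $z_k\to\psi^C(v)$, because the proportional value is continuous on positive set functions. The estimator therefore oscillates under the law given by Lemma S2. That law has profile $v$. It lies in $\mathcal F(m^\circ)$ in part (a) and is regular in part (b). ∎

### S1.9 Proof of Theorem 3

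Let $v(S)=\mathbf 1\{|S|\ge q\}$, and let $(C_k)$ contain every set of size $q$ infinitely often. Take $m^\circ$ and the staged family from Lemma S4. Apply Lemma S2 to a consistent estimator of $\Phi$, with $z_k=\Phi(G_k)$. Consistency at the resulting law $F$ forces $\Phi(G_k)\to\Phi(F)$.

The average of $\sum_{j\in C}\Phi_j(F)$ over the sets $C$ of size $q$ is $q/p$. Choose $C$ for which the sum is at most this average. Along the indices with $C_k=C$, the decoy has active set $C$, and $\sum_{j\in C}\Phi_j(G_k)$ converges to a limit of at most $q/p$. ∎

### S1.10 Proof of Proposition 2

Use Case II of Lemma S3 with $v(S)=\mathbf 1\{1\in S\}$ and $r_k(S)=v(S)|S|/p$. Here $\beta=1$, and (S2) becomes
$$V_{G_k}(S)=\eta^2\,\mathbf 1\{1\in S\}\big(1-\delta_k^2+c_k\delta_k^4|S|/p\big).$$
A set without the first input gains by adding it. A proper subset that contains it gains by adding any other input. The decoys are smooth, so $\mathbf 1\{\widehat A=P\}\to1$ in probability under each of them. Applying Lemma S2 to this indicator proves the result. ∎

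### S1.11 Proof of Theorem 4

*Part (a).* We have $\|\widetilde v-\widehat v\|_\infty\le1/\log n$. The claim follows from Lemma S1 and Proposition 1.

*Part (b).* It is enough to verify the approximation hypothesis of Lemma S1. That lemma then gives $\mathcal S(\widetilde v)=\mathcal S(v_F)$ with probability tending to one, and (1) gives consistency. In case (i), the hypothesis follows from Hölder continuity.

In case (ii), let $D_1,\dots,D_b$ be the components of the support. For every $j$, some minimal set omits $j$, so $m$ is almost surely a function of $X_{P\setminus\{j\}}$. On any open box inside the support, averaging over any one coordinate thus leaves $m$ unchanged almost everywhere. Hence $m$ is almost everywhere constant on the box. By connectedness, it equals a constant $y_i$ almost everywhere on $D_i$.

Fix a minimal set $C$. Let $O_i$ be the projection of the interior of $D_i$ onto the coordinates in $C$, and let $\Lambda_i$ be the closure of $O_i$. By Fubini's theorem, $m_C=y_i$ almost everywhere on $O_i$. If $y_i\ne y_j$, the open sets $O_i$ and $O_j$ are therefore disjoint, and so $O_i\cap\Lambda_j=\varnothing$. For such a pair, we bound the volume of the $C$-cells that meet both $\Lambda_i$ and $\Lambda_j$.

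A bounded Lipschitz domain satisfies a uniform interior cone condition. After projection, this gives $c\in(0,1)$ and $\rho_0>0$ such that every ball of radius $\rho\le\rho_0$ centered in $\Lambda_i$ contains a ball of radius $c\rho$ inside $O_i$. Consequently, every cube of side $\ell\le\rho_0$ contains a ball of radius $c\ell/4$ that misses $\Lambda_i$ or $\Lambda_j$. Indeed, either the central ball of radius $\ell/4$ misses $\Lambda_i$, or it contains a point of $\Lambda_i$ at which we apply the preceding property with $\rho=\ell/4$.

For a large integer $L$, consider the nested grids of cubes of side $L^{-l}$. Call a cube *mixed* if the concentric cube with three times its side meets both sets. The children of an unmixed cube are unmixed. If $L$ is large enough, the ball just found shows that every cube of side at most $\rho_0$ has an unmixed child. The mixed cubes at level $l$ thus have total volume $O\{(1-L^{-|C|})^l\}$.

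Take the largest $l$ with $L^{-l}\ge h_n$. For large $n$, every $C$-cell meeting both sets is covered by mixed cubes of that level. Such cells therefore have total volume $O(h_n^{\alpha})$ for some $\alpha>0$. The density of $X_C$ is bounded, so their probability has the same order, also after summing over the finitely many pairs $i,j$. On every other cell the bounded function $m$ is almost surely constant. This gives an $L^2$ approximation error of $O(h_n^{\alpha/2})$.

*Part (c).* Let $\varphi_1,\varphi_2,\ldots$ be the indicators that $X$ lies in the rational boxes of $\mathbb R^p$. When the input distribution is given, the functions $\varphi_{l,S}=\varphi_l-\mathbb E(\varphi_l\mid X_S)$ are known and bounded by one. They satisfy
$$\mathbb E(Y\varphi_{l,S})=\mathbb E\{(m-m_S)\varphi_l\}.$$
Thus $\sum_l2^{-l}|\mathbb E(Y\varphi_{l,S})|$ vanishes exactly when $S$ is mean-sufficient. Comparing its sample version with $n^{-1/4}$ recovers $\mathcal S(v_F)$ with probability tending to one. Raise $\widehat v$ to one on the recovered family and apply $\psi$, using any fixed output if the result is not a profile. Lemma S1 and (1) give consistency. ∎

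### S1.12 Proof of Corollary 1

Part (a) follows from Theorems 2(a) and 4(a). In part (b), necessity follows from Theorem 2(b), since smooth laws are regular. Sufficiency follows from Theorem 4(a) and case (ii) of Theorem 4(b).

In part (c), the lower bound is trivial for $v\in\mathcal V_1$. For other $v$, it follows from Theorem 2(a) and Fatou's lemma, applied along the sample sizes for a maximizing $C$. For the upper bound, $\widehat\psi_n$ is bounded and approaches the convex hull in Theorem 4(a). On that hull, the convex function $x\mapsto\|x-\psi(v)\|_1$ is largest at one of the points $\psi^C(v)$. ∎
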